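# The Separation Oracle Must Be Weird: The Price of Convexity in Reducing Revenue to Welfare Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Daskalakis and Weinberg reduce revenue maximization to approximate welfare maximization by running the ellipsoid algorithm with a "weird" separation oracle. Given a $(1-\epsilon)$-approximation algorithm for linear optimization over a polytope $P\subseteq\mathbb R^d$ containing the origin, this oracle accepts a region between $(1-\epsilon)P$ and $P$ that need not be convex. We ask how much of $P$ must be given up to make the region convex.

Let $1/d\le\epsilon\le 1/2$. Suppose that we must test membership in some convex $K$ with $\beta P\subseteq K\subseteq P$, to relative precision $\epsilon/\ln d$, with polynomially many black-box calls. For downward-closed polytopes, the best loss $1/\beta$ is $\tilde\Theta(\sqrt{\epsilon d})$. For convex hulls of arbitrary set systems it lies between $\tilde\Omega(\epsilon d)$ and $d$. For arbitrary polytopes containing the origin, once $\epsilon d$ exceeds a large constant times $\ln^2 d$, the loss times the number of calls is $\exp(\Omega(\sqrt{\epsilon d}))$. The lower bounds are unconditional and allow randomization. In particular, non-convexity cannot be removed from the black-box oracle even when the welfare algorithm is within 1% of optimal on every input.

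## 1 Introduction

The revenue-optimal Bayesian auction for independent additive bidders is described by a linear program over the polytope of feasible interim allocation rules. Cai, Daskalakis and Weinberg [CDW12] showed that an exact welfare algorithm gives access to a separation oracle for this polytope. In [CDW13] they extended the reduction to approximation algorithms.

The obvious way to attempt this extension is to let the approximation algorithm carve out a large convex part of the polytope, and to optimize there. The authors of [CDW13] consider this plan and observe that the oracle it suggests need not define a convex region. They then show how to work without convexity. Their *weird separation oracle* (WSO) accepts all of $(1-\epsilon)P$, rejects everything outside $P$, and promises nothing in between.

This leaves open whether a better construction would be convex. Such a construction would make an approximation algorithm interchangeable with an exact algorithm for a slightly smaller problem, and convex optimization could then be applied with no new analysis.

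> **Convexification Problem:** Given black-box access to a $(1-\epsilon)$-approximation algorithm for linear optimization over an unknown polytope $P\subseteq \mathbb R^d$ containing the origin, implement a membership oracle for some convex set $K$ with $\beta P\subseteq K\subseteq P$. The *loss* is $1/\beta$.

We ask only for membership, so our lower bounds also apply to separation. The set $K$ may depend arbitrarily on the approximation algorithm and on random coins, but it must be fixed before the test points are chosen. Our results are stated informally below, and formally in Section 6.

**Informal Theorem 1.** *Let $1/d\le \epsilon\le 1/2$. Allow polynomially many calls per membership test, and a relative tolerance of $\epsilon/\ln d$ at the boundary of $K$. Then the best possible loss is:*

1. *$\tilde\Theta(\sqrt{\epsilon d})$ for downward-closed polytopes, with a lower bound that already holds for downward-closed set systems;*
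2. *between $\tilde\Omega(\epsilon d)$ and $d$ for arbitrary set systems, and so $\tilde\Theta(d)$ for constant $\epsilon$;*
3. *at least $\exp(\Omega(\sqrt{\epsilon d}))/\mathrm{poly}(d)$ for arbitrary polytopes containing the origin, if $\epsilon d\ge C\ln^2 d$ for a large constant $C$.*

By comparison, WSO loses only $1/(1-\epsilon)$ in all three cases.

The first two lower bounds concern the polytopes that arise in auctions. With one bidder who has one type, the polytope of feasible interim rules is the convex hull of the feasibility constraints $\mathcal F$. The third concerns the generality in which [CDW13] state their theorem on WSO.

**The Role of Tolerance:** Some restriction on the tolerance is necessary, because WSO itself tests membership in the convex set $(1-\epsilon)P$ with tolerance $\epsilon/(1-\epsilon)$. For constant $\epsilon$, our proofs show that even tolerance $\epsilon/4$ forces a polynomial loss. A true separation oracle has tolerance zero.

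### 1.1 Approach and Techniques.

The obstacle to a lower bound is that the approximation algorithm is nearly correct everywhere. If it makes two instances look alike, then their optima are within a factor $1-\epsilon$. One such comparison cannot prove a large loss, so we compound many of them.

We start from a simple polytope and cut a *hole* in it near a random vertex $y$. Holes come in depths $0,1,\dots,k$, and consecutive depths differ by a factor $1-\epsilon$. A *gadget* consists of a center $y$ and many noisy copies of $y$, all with holes of depth $j-1$. Our algorithm pretends that the center has depth $j$.

The algorithm can tell which member of a gadget a query comes from, since a query computed from one member is almost never better aligned with another. So a membership test near any member sees a polytope with a single hole.

The test point for the center is the average of the test points for its copies. Convexity therefore forces the oracle to treat a hole of depth $j$ essentially as generously as a hole of depth $j-1$. Repeating this for every $j$, it must treat the deepest hole like no hole at all. To stay inside $P$, it must then reject most of the way to the origin even where there is no hole. The three lower bounds use three encodings of this one construction.

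For the downward-closed upper bound, we smooth an estimate of the gauge of $P$ with random noise, and add a convex term that outweighs the curvature of the error. The noise is multiplicative and affects only a $1/r$ fraction of the coordinates. This costs a factor $O(r)$ in the approximation, while the convex term needs to be only about $\epsilon d/r^2$. Taking $r\approx\sqrt{\epsilon d}$ matches the lower bound.

### 1.2 Related Work

#### 1.2.1 Separation from Approximate Optimization.

Grötschel, Lovász and Schrijver [GLS81] proved that exact separation and optimization are equivalent. Approximate versions are due to Carr and Vempala [CV02], Jansen [Jan03] and [CDW13]. None of them turns an arbitrary approximation algorithm into an oracle for a fixed convex set. We know of no earlier result that quantifies the cost of doing so.

#### 1.2.2 Black-Box Reductions in Mechanism Design.

Optimizing exactly over a fixed convex set is also the basis of maximal-in-distributional-range (MIDR) mechanisms. Lavi and Swamy [LS11] obtain such a set from a linear programming relaxation. Dughmi and Roughgarden [DR14] obtain MIDR mechanisms for packing problems by randomly perturbing an FPTAS. Our upper bound shares their idea that perturbation can absorb optimization error, but it applies to a fixed algorithm of any accuracy $\epsilon\le1/2$.

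The closest lower bounds are by Chawla, Immorlica and Lucier [CIL12] for truthful transformations, and by Gergatsouli, Lucier and Tzamos [GLT19], who prove a loss of order $n^{1/4}$ for MIDR transformations with $n$ agents. Banihashem, Hajiaghayi and Lucier [BHL26] prove an additive lower bound for single-parameter truthful transformations. We take from this line of work the use of hidden random sets and of indistinguishable oracles.

The hard algorithms in those papers are far from optimal on some inputs. Those of [GLT19, BHL26] sometimes return the empty allocation, so they do not meet the worst-case hypothesis of [CDW13]. Ours are within $1-\epsilon$ of optimal on every input.

#### 1.2.3 Approximately Convex Functions.

Belloni et al. [BLNR15] and Risteski and Li [RL16] study how much error convex minimization can tolerate. Our difficulty is different: approximate optimization is given, and the task is to make separate executions consistent with one another.

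Our upper bound uses three standard tools: smoothing by a random perturbation (see, e.g., [NS17]), proportionally fair points [KMT98], and the stopping-time argument of Hoffmann-Jørgensen [HJ74].

## 2 Preliminaries and notation

### 2.1 Polytopes and Approximation Algorithms.

Throughout, $d\ge3$, $\epsilon\in(0,1/2]$ and $\alpha=1-\epsilon$. All polytopes are bounded and contain the origin. We write $h_P(w)=\max_{x\in P}w\cdot x$. The *gauge* of a convex set $K\ni0$ is the convex function $\|x\|_K=\inf\{t>0:x\in tK\}$.

An *$\alpha$-approximation algorithm* for $P$ is a deterministic map $\mathcal A:\mathbb R^d\to P$ with $\mathcal A(w)\cdot w\ge\alpha h_P(w)$ for all $w$. As in [CDW13], weights may be negative.

A *set system* is a family $\mathcal F\subseteq\{0,1\}^d$ containing $0$. Its polytope is $\mathrm{Conv}(\mathcal F)$, and its algorithms return members of $\mathcal F$. A polytope $P\subseteq\mathbb R^d_+$ is *downward-closed* if $0\le x'\le x\in P$ implies $x'\in P$.

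Our upper bounds use the following result.

**Theorem A** ([CDW13], final appendix). *Given an $\alpha$-approximation algorithm $\mathcal A$ for $P$, there is a deterministic procedure WSO that accepts every rational $x\in\alpha P$ and rejects every rational $x\notin P$. Its number of calls is polynomial in $d$ and in the bit complexities of $x$ and of the outputs of $\mathcal A$.*

### 2.2 Convexifiers.

**Definition 1.** A *$(\beta,\gamma)$-convexifier* for a class of polytopes is a randomized procedure with black-box access to $\mathcal A$. It uses a random *seed*, shared by all its executions, and fresh coins in each execution. On a rational input $x$, it calls $\mathcal A$ at most $q$ times and then accepts or rejects.

For every $P$ in the class and every $\alpha$-approximation algorithm for $P$, the seed must be *good* with probability at least $2/3$. A seed is good if there is a convex set $K$ with $\beta P\subseteq K\subseteq P$ such that:

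- each $x\in K$ is accepted with probability at least $2/3$ over the fresh coins;
- each $x\notin(1+\gamma)K$ is rejected with probability at least $2/3$ over the fresh coins.

Computation is unrestricted. Preprocessing is covered, since it can be repeated from the seed, and its calls count toward $q$.

Our lower bounds use only test points and vertices whose bit complexity is polynomial in $d$ and in that of $\epsilon$. So they also apply when the number of calls depends polynomially on bit complexity. They are query lower bounds, and we do not claim that the hard algorithms run in polynomial time.

## 3 The Hard Instances

This section gives the construction shared by all three lower bounds. The proofs are in Appendix A.

### 3.1 Schemes.

Fix integers $m\ge1$, $\ell\ge2$ and $k\ge1$, and put
$$b=\frac{8m}{\ell},\qquad \delta=\frac1{2k},\qquad \rho=1-\delta .$$
Note that $\rho^k\ge1/2$.

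A *word* is an element of $[\ell]^m$, and we call its $m$ positions *rows*. A *partial word* may also have blank rows. For a partial word $U$ and a word $y$, let $\langle U,y\rangle$ be the number of rows in which they agree.

An *encoding* is a map $z$ from partial words to $\mathbb R^d$ that sends the all-blank word to $0$ and has the form $z(y)=z_0+\sum_i z_i(y_i)$ on words. Let $\bar z$ be the average of $z$ over all words. The test points that we use, called *probes*, are
$$x_j(y)=\rho^jz(y)+(1-\rho^j)\bar z,\qquad 0\le j\le k .$$

*Profiles* are nonincreasing functions $\lambda_j:\{0,\dots,m\}\to[0,1]$ with $1\equiv\lambda_0\ge\lambda_1\ge\dots\ge\lambda_k$ and $\lambda_j(t)=1$ for $t\le b$.

A *hole* is a pair $(y,j)$ of a word and a depth. A finite nonempty list of holes defines the polytope
$$P=\mathrm{Conv}\{\Lambda(U)z(U)\},\qquad\text{where}\quad \Lambda(U)=\min_{(y,j)}\lambda_j(\langle U,y\rangle).$$
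We write $P_j(y)$ for the polytope with the single hole $(y,j)$.

**Definition 2.** An encoding and its profiles form a *$(D,L)$-scheme*, where $D\ge1$, if for every word $y$:

- **(S1)** $h_{P_j(y)}\ge\alpha\,h_{P_{j-1}(y)}$ for $1\le j\le k$;
- **(S2)** every probe $x_j(y)$ lies in $DP$, for every polytope $P$ defined by a list of holes;
- **(S3)** $\|x_k(y)\|_{P_{k-1}(y)}\ge L$.

### 3.2 Gadgets.

A *gadget* consists of a uniformly random word $y$, its *center*, and $M=2k\ell$ *leaves* $y^1,\dots,y^M$. The leaves are built independently in each row $i$. The $\ell-1$ symbols other than $y_i$ are assigned to distinct, uniformly random leaves, and all remaining leaves receive $y_i$. The center and the leaves are the gadget's *members*. Each member is a uniformly random word.

**Fact 1.** $\frac1M\sum_a x_{j-1}(y^a)=x_j(y)$.

**Lemma 1.** *Let $y,y'$ be distinct members of one gadget. For every value of $y$ and every fixed partial word $U$,*
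$$\Pr\big[\langle U,y'\rangle\ge\max\{\langle U,y\rangle,b\}\ \big|\ y\big]\le e^{-\delta b/8}.$$
*For a uniformly random word $y'$, we have $\Pr[\langle U,y'\rangle\ge b]\le e^{-\delta b/8}$.*

The random instance has $G$ independent gadgets at each *level* $j=1,\dots,k$, and so $N=kG(M+1)$ members in all.

Each member $y$ of a level-$j$ gadget has *true depth* $\tau(y)=j-1$. Its *shown depth* $s(y)$ is $j-1$ if it is a leaf and $j$ if it is the center. The polytope $P$ is defined by the holes $(y,\tau(y))$.

### 3.3 The Approximation Algorithm.

We first define an exact algorithm $\mathcal A_{y,j}$ for $P_j(y)$. Ties are always broken by a fixed rule.

Let $U_0(w)$ maximize $w\cdot z(U)$ over all partial words. If $\langle U_0(w),y\rangle\le b$, put $U_{y,j}(w)=U_0(w)$. Otherwise let $U_{y,j}(w)$ maximize $\lambda_j(\langle U,y\rangle)\,w\cdot z(U)$. The output is
$$\mathcal A_{y,j}(w)=\lambda_j(\langle U,y\rangle)z(U)\quad\text{for } U=U_{y,j}(w).$$
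Figure 1 defines the algorithm for $P$.

> **Figure 1: The algorithm $\mathcal A$ on input $w$.**
>
> 1. If $\langle U_0(w),y\rangle\le b$ for all members $y$, return $z(U_0(w))$.
> 2. Otherwise let $y^*$ be a member maximizing $\langle U_0(w),y^*\rangle$, and let $U=U_{y^*,s(y^*)}(w)$. Check that $\langle U,y\rangle\le\max\{\langle U,y^*\rangle,b\}$ for all $y$ in the gadget of $y^*$, and that $\langle U,y\rangle\le b$ for all $y$ in other gadgets. If so, return $\mathcal A_{y^*,s(y^*)}(w)$.
> 3. If the check fails, return an optimal vertex of $P$.

**Lemma 2.** *For every outcome of the gadgets, $\mathcal A$ is an $\alpha$-approximation algorithm for $P$.*

**Lemma 3.** *For each member $y$, consider a randomized procedure that is given $y$ and makes at most $Q$ calls. Run it once with $\mathcal A$ and once with $\mathcal A_{y,s(y)}$, using the same coins. Except with probability $2N^2Qe^{-\delta b/8}$, the two runs coincide for every member.*

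Together with Fact 1, these lemmas compound the error across all levels.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Consider a $(\beta,\gamma)$-convexifier that makes $q\ge1$ calls and works for all polytopes of a $(D,L)$-scheme. If*
$$\delta b\ge C_0\ln(qk\ell D/\beta),$$
*then $\beta\le 2(1+\gamma)^{k+1}/L$.*

## 4 Three Encodings

We now build the schemes. The proofs are in Appendix B.

### 4.1 Set Systems.

Give each row its own $n$ items, and represent each symbol $\sigma$ by a subset $S_\sigma\subseteq[n]$. Let $z(U)$ be the indicator vector of the items that represent the non-blank rows of $U$. Any remaining items among the $d\ge mn$ are never allocated. We use two representations.

- **Unary:** $n=\ell$ and $S_\sigma=\{\sigma\}$.
- **Coded:** $n=2\lceil256\ln\ell\rceil$, every $S_\sigma$ has size $n/2$, and distinct sets share between $7n/32$ and $9n/32$ items.

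The profiles are caps on agreement. Let $c_0=m$ and $c_j=\lceil\alpha c_{j-1}\rceil$, and let $k$ be the first index with $c_k\le2b$. Put $\lambda_j(t)=1$ if $t\le c_j$, and $\lambda_j(t)=0$ otherwise.

All polytopes of this construction come from set systems, and all its algorithms return feasible sets. With the unary representation the set systems are downward-closed.

**Lemma 4.** *Suppose $\ell\ge32$ and $b\ge1/\epsilon$. Then $1\le k\le(2/\epsilon)\ln\ell$, and both representations give an $(m,\ell/128)$-scheme.*

The loss is of order $\ell$ in both cases. The coded representation gives a stronger bound because it spends only $O(\log\ell)$ items per row.

### 4.2 General Polytopes.

Take $\ell=32$, so that $b=m/4$. For $U$ not all blank, let $z(U)$ be its unary encoding with an extra coordinate equal to $1$. Put $\lambda_j(t)=1$ for $t\le b$, and $\lambda_j(t)=\alpha^j$ otherwise. A hole now pulls vertices toward the origin instead of deleting them.

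**Lemma 5.** *For every $k\ge1$, this is an $(\alpha^{-k},\alpha^{-(k-1)}/4)$-scheme in $[0,1]^{32m+1}$.*

## 5 Constructing Convexifiers

The proofs for this section are in Appendix C.

### 5.1 Set Systems.

An approximation algorithm determines the cone generated by $P$ exactly. For set systems this already gives loss $d$.

**Proposition 2.** *Let $P$ be the polytope of a set system, and let $K=\mathrm{cone}(P)\cap\{x:\sum_ix_i\le1\}$. Then $P/d\subseteq K\subseteq P$. Moreover, $x\in K$ if and only if $\sum_ix_i\le1$ and WSO accepts $x/2$.*

### 5.2 Downward-Closed Polytopes.

We first normalize $P$. If $\mathcal A(e_i)_i=0$, then coordinate $i$ vanishes on $P$, and we delete it. We rescale every other coordinate so that $\mathcal A(e_i)_i=1$. Now
$$e_i\in P\subseteq[0,2]^d\quad\text{for all }i.$$
If at most one coordinate remains, the problem is trivial. Otherwise, by increasing $\epsilon$, we may assume that $1/\epsilon$ is an integer between $2$ and $d$. This changes the bound of Theorem 1(b) below by at most a constant factor.

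Write $\|\cdot\|$ for the gauge of $P$. On $\mathbb R^d_+$ it is monotone, subadditive, and at most $\|\cdot\|_1$.

**Lemma 6.** *With $O(d^2\log d)$ calls we can find a positive vector $p\in P$ such that $\sum_ix_i/p_i\le8d$ for all $x\in P$.*

Let $r\ge1$ be an integer, to be chosen below, and let $f=rp$. For $u\in\mathbb R^d_+$ define the convex function
$$g(u)=\|(u-2f)_+\|.$$

We estimate $g$ deterministically. Round each coordinate of $(u-2f)_+$ down to a multiple of $\epsilon/d$, obtaining $Y'$. Let $\tilde g(u)$ be the least positive multiple $t$ of $\epsilon$ for which WSO accepts $Y'/t$. Rounding lowers the gauge by at most $\epsilon$, and $1/\alpha\le1+2\epsilon$. Hence
$$g-\epsilon\le\tilde g\le(1+2\epsilon)g+\epsilon. \tag{1}$$

Next we smooth. Let $\xi_1,\dots,\xi_d$ be independent. Each $\xi_i$ is $0$ with probability $1-1/r$, and otherwise has density $\varphi(t)\propto(t-1)^4(2-t)^4$ on $[1,2]$. For $x\ge0$ put $u_i=\xi_i(x_i+f_i)$, and define
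$$F(x)=\mathbb E\,g(u),\qquad\tilde F(x)=\mathbb E\,\tilde g(u),\qquad\Omega=\{x\in[0,2]^d:F(x)\le8\}.$$

**Lemma 7.** *$F$ is convex, and $\|x\|/r-1\le F(x)\le2\|x\|$ for all $x\ge 0$.*

**Lemma 8.** *The function $\tilde F-F$ is twice continuously differentiable. There is an absolute constant $C_1$ such that, for all $x\in\Omega$ and $v\in\mathbb R^d$,*
$$\big|v^\top\nabla^2(\tilde F-F)(x)\,v\big|\le\kappa\sum_i\frac{v_i^2}{(x_i+f_i)^2},\qquad\text{where}\quad \kappa=\frac{C_1\epsilon\ln(2r)}{r}.$$

The right-hand side is the second derivative along $v$ of the nonnegative function
$$R(x)=\kappa\sum_i\Big(\frac{x_i}{f_i}-\ln\Big(1+\frac{x_i}{f_i}\Big)\Big).$$
By Lemma 6, $R\le8\kappa d/r$ on $P$. We let $r$ be the least positive integer with $8\kappa d/r\le1$. Then
$$r=O\big(1+\sqrt{\epsilon d\ln(2+\epsilon d)}\big).$$

**Proposition 3.** *The set $K_0=\{x\in[0,2]^d:\tilde F(x)+R(x)\le6\}$ is convex, and $P\subseteq K_0\subseteq9rP$. For every $\gamma\in(0,1]$, membership in $K_0$ can be tested with tolerance $\gamma$ using $O(d^2/\gamma^2)$ evaluations of $\tilde g$.*

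## 6 Formal Theorem Statements

All implied constants are absolute. The lower bounds are derived from Proposition 1 in Appendix B. Theorem 1(b) follows from Proposition 3 with $K=K_0/(9r)$, and Theorem 2(b) follows from Proposition 2.

**Theorem 1** (Downward-closed constraints).

*(a) Let $q\ge d$, $\gamma\le\epsilon/\ln d$ and $X=\epsilon d/\ln q\ge2$. Every $(\beta,\gamma)$-convexifier for downward-closed set systems that makes $q$ calls has*
$$1/\beta=\Omega\big(\sqrt{X/\ln X}\big).$$

*(b) For every $\gamma\in(0,1]$ there is a $(\beta,\gamma)$-convexifier for downward-closed polytopes with*
$$1/\beta=O\big(1+\sqrt{\epsilon d\ln(2+\epsilon d)}\big).$$
*Its number of calls is polynomial in $d$, $1/\gamma$ and the bit complexity of the outputs of $\mathcal A$.*

**Theorem 2** (Arbitrary set systems).

*(a) With $q,\gamma,X$ as in Theorem 1(a), every $(\beta,\gamma)$-convexifier for set systems that makes $q$ calls has*
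$$1/\beta=\Omega\big(X/\ln^2X\big).$$

*(b) There is a deterministic $(1/d,0)$-convexifier for set systems. Its number of calls is polynomial in $d$ and the bit complexity of its input.*

**Theorem 3** (Arbitrary polytopes). *There are constants $c,C>0$ such that the following holds whenever $\epsilon d\ge C\ln^2d$ and $\gamma\le\epsilon/2$. Every $(\beta,\gamma)$-convexifier for polytopes in $[0,1]^d$ containing the origin that makes $q\ge1$ calls has*
$$q/\beta\ge\exp\big(c\sqrt{\epsilon d}\big).$$

Two gaps remain. The bounds of Theorem 2 match, up to polylogarithmic factors, only when $1/\epsilon$ is at most polylogarithmic in $d$. We also have no upper bound to accompany Theorem 3.

## A Omitted Proofs from Section 3

*Proof of Fact 1:* In row $i$, each symbol other than $y_i$ appears in a $1/M=\delta/\ell$ fraction of the leaves. So the empirical distribution of the row is $\rho$ times the point mass at $y_i$ plus $\delta$ times the uniform distribution. Since $z$ is additive over rows, $\frac1M\sum_az(y^a)=\rho z(y)+\delta\bar z$. Substituting this into the definition of $x_{j-1}$ gives the claim. $\square$

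*Proof of Lemma 1:* The pairs $(y_i,y'_i)$ are independent across rows, and their law is invariant under permutations of the symbols.

A leaf differs from the center in a given row with probability $(\ell-1)/M=\delta(1-1/\ell)$. Two leaves differ exactly when at least one of them differs from the center. So in all cases
$$\Pr[y_i\ne y'_i]=\delta'(1-1/\ell)\quad\text{for some }\delta'\in[\delta,2\delta]\subseteq(0,1].$$
Given $y$, the symbol $y'_i$ therefore equals each symbol other than $y_i$ with probability $\delta'/\ell$.

Let $t=\langle U,y\rangle$ and $t^*=\max\{t,b\}$. Using $\ell\ge2$ and $m/\ell=b/8$,
$$\mathbb E\big[2^{\langle U,y'\rangle}\mid y\big]\le2^t\Big(1-\frac{\delta'}4\Big)^t\Big(1+\frac{\delta'}\ell\Big)^m\le2^te^{-\delta't/4+\delta'b/8}.$$
Since $2^{t-t^*}\le e^{-\delta'(t^*-t)/4}$, Markov's inequality bounds the probability in question by
$$e^{-\delta't^*/4+\delta'b/8}\le e^{-\delta b/8}.$$

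For uniform $y'$ we have $\mathbb E\,2^{\langle U,y'\rangle}\le e^{b/8}$. This gives the bound $2^{-b}e^{b/8}\le e^{-\delta b/8}$. $\square$

*Proof of Lemma 2:* In Step 1 we have $\Lambda(U_0(w))=1$, so the output lies in $P$. It is optimal because $P\subseteq\mathrm{Conv}\{z(U)\}$. Step 3 is exact by definition.

Suppose Step 2 returns a point. All members of one gadget have the same true depth. Profiles are nonincreasing and equal $1$ up to $b$. So the check guarantees
$$\Lambda(U)=\lambda_{\tau(y^*)}(\langle U,y^*\rangle)\ge\lambda_{s(y^*)}(\langle U,y^*\rangle).$$
The output thus lies on the segment from $0$ to $\Lambda(U)z(U)$, which is contained in $P$.

By (S1) and the inclusion $P\subseteq P_{\tau(y^*)}(y^*)$, its value is
$$h_{P_{s(y^*)}(y^*)}(w)\ge\alpha\,h_{P_{\tau(y^*)}(y^*)}(w)\ge\alpha\,h_P(w).\qquad\square$$

*Proof of Lemma 3:* Fix a member $y$, and condition on its value and on the coins of its procedure. This fixes the run with $\mathcal A_{y,s(y)}$. In particular, it fixes the partial words $U_0(w)$ and $U_{y,s(y)}(w)$ for each query $w$ of that run. There are at most $2Q$ of them.

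By Lemma 1 and a union bound, except with probability $2NQe^{-\delta b/8}$, each of these partial words $V$ satisfies:

- $\langle V,y'\rangle<\max\{\langle V,y\rangle,b\}$ for all other members $y'$ of the gadget of $y$;
- $\langle V,y'\rangle<b$ for all members $y'$ of other gadgets.

Assume this, and consider a query $w$ of the run. If $\langle U_0(w),y\rangle\le b$, then Step 1 applies and both algorithms return $z(U_0(w))$. Otherwise $y$ is the unique maximizer in Step 2, the check passes, and $\mathcal A$ returns $\mathcal A_{y,s(y)}(w)$.

By induction on the queries, the two runs coincide. A union bound over the $N$ members completes the proof. $\square$

*Proof of Proposition 1:* Set
$$H=\lceil D/\beta\rceil,\qquad\zeta=\frac1{3k+3},\qquad G=100k(M+1)H^2/\zeta^2 .$$

**Estimating the gauge.** Define a procedure $\Pi_j(y)$ as follows. For each $t\in\{\zeta,2\zeta,\dots,H\}$, run the convexifier $O(\log(NH/\zeta))$ times on $x_j(y)/t$ and take a majority vote. Return the least accepted $t$, or $H$ if there is none.

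Let $Q$ bound the number of calls made by $\Pi_j(y)$. Both $N$ and $Q$ are at most a fixed power of $qk\ell D/\beta\ge2$. So for large enough $C_0$, the hypothesis gives
$$3N^2Qe^{-\delta b/8}\le0.01.$$

Given the seed, let $\Phi_j$ be the expected output of $\Pi_j(y)$ when $y$ is uniform and calls are answered by $\mathcal A_{y,j}$.

Now draw the seed and the instance independently. For each member $y$, run $\Pi_{s(y)}(y)$ with $\mathcal A$, using independent coins. Call the output $T(y)$.

**Three events.**

1. The seed is good for $(P,\mathcal A)$, with convex set $K$, and every vote on a point of $K$ or a point outside $(1+\gamma)K$ is correct. By Lemma 2 and the choice of the number of repetitions, this has probability at least $2/3-0.01$.
2. All runs coincide with the corresponding runs with $\mathcal A_{y,s(y)}$, and members of different gadgets agree in at most $b$ rows. By Lemmas 1 and 3, this has probability at least $0.99$.
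3. For each level and each of the $M+1$ positions in a gadget, the $G$ runs with $\mathcal A_{y,s(y)}$ have average output within $\zeta$ of $\Phi_{s(y)}$. Given the seed, these $G$ outputs are independent, lie in $[0,H]$ and have mean $\Phi_{s(y)}$. By Chebyshev's inequality and a union bound, this has probability at least $0.99$.

Fix an outcome in which all three events hold. Write $n(y)=\|x_{s(y)}(y)\|_K$. By (S2) and $\beta P\subseteq K$, we have $n(y)\le H$.

Every grid value $t>n(y)$ is accepted, and every accepted $t$ satisfies $n(y)\le(1+\gamma)t$. Hence
$$T(y)\le n(y)+\zeta\qquad\text{and}\qquad n(y)\le(1+\gamma)T(y). \tag{2}$$

**The first level.** Let $y$ be a leaf at level $1$. The holes of its own gadget have depth $0$, and it agrees with every other member in at most $b$ rows. So $x_0(y)=z(y)\in P$, and $n(y)\le1/\beta$. Averaging over these leaves gives
$$\Phi_0\le1/\beta+2\zeta.$$

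**From one level to the next.** By Fact 1 and the convexity of $\|\cdot\|_K$, the value of $n$ at a center is at most its average over that center's leaves. Averaging over the gadgets of level $j$ and using (2),
$$\Phi_j\le\operatorname*{avg}_{\text{centers}}n+2\zeta\le\operatorname*{avg}_{\text{leaves}}n+2\zeta\le(1+\gamma)(\Phi_{j-1}+3\zeta).$$

**The last level.** A center $y$ at level $k$ has $K\subseteq P\subseteq P_{k-1}(y)$, so $n(y)\ge L$ by (S3). Therefore
$$L\le(1+\gamma)(\Phi_k+\zeta)\le(1+\gamma)^{k+1}\big(1/\beta+(3k+3)\zeta\big)\le2(1+\gamma)^{k+1}/\beta.\qquad\square$$

## B Omitted Proofs from Sections 4 and 6

*Proof of Lemma 4:* We first check that the coded representation exists. Split the $n$ items into pairs, and let each $S_\sigma$ take a random item from every pair. By Hoeffding's inequality, two sets violate the intersection condition with probability at most $2e^{-n/256}\le2/\ell^2$. A union bound over the pairs of symbols leaves positive probability.

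**The caps.** We have $c_0=b\ell/8>2b$, so $k\ge1$. While $c_{j-1}>2b\ge2/\epsilon$,
$$c_j\le\alpha c_{j-1}+1\le(1-\epsilon/2)c_{j-1}.$$
Thus $k\le1+(2/\epsilon)\ln(\ell/16)\le(2/\epsilon)\ln\ell$.

Since $\alpha\ge1/2$, we also have $c_k\ge c_{k-1}/2>b$ and $c_{k-1}\le2c_k\le4b$. In particular, the $\lambda_j$ are valid profiles.

**(S1).** Take an optimal partial word under the cap $c_{j-1}$. Each of its rows contributes a nonnegative value, since otherwise we could blank that row. Among the rows that agree with $y$, keep the $c_j$ most valuable and blank the rest. This retains at least a $c_j/c_{j-1}\ge\alpha$ fraction of the value.

**(S2).** A partial word with one non-blank row satisfies every cap. Every probe is a nonnegative combination of the encodings of such partial words, with total weight $m$.

**(S3).** It suffices to give a linear functional $\phi$ with
$$\phi(z(U))\le\langle U,y\rangle\ \text{ for all }U,\qquad\phi(x_k(y))\ge m/4.$$
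Then $\phi\le c_{k-1}\le4b$ on $P_{k-1}(y)$, and the gauge of $x_k(y)$ is at least $m/(16b)=\ell/128$.

In the unary case, take $\phi(x)=z(y)\cdot x$. Then $\phi(x_k(y))\ge\rho^km\ge m/2$.

In the coded case, let $\phi$ be the sum over rows $i$ of
$$\frac4n\Big(\sum_{a\in S_{y_i}}x_{i,a}-\frac9{16}\sum_{a\in[n]}x_{i,a}\Big).$$
This term equals $7/8$ on the symbol $y_i$, lies in $[-1/4,0]$ on every other symbol, and vanishes on a blank row. On the probe it is at least
$$\tfrac78\rho^k-\tfrac14(1-\rho^k)\ge\tfrac5{16}.\qquad\square$$

*Proof of Lemma 5:* Condition (S1) holds because $\lambda_j\ge\alpha\lambda_{j-1}$ and optimal values are nonnegative. Condition (S2) holds because every probe is a convex combination of encodings of words, and $\Lambda\ge\alpha^k$.

For (S3), let $\phi(x)$ be the sum of the $m$ unary coordinates selected by $y$, minus $b$ times the extra coordinate. For $U$ not all blank, $\phi(z(U))=\langle U,y\rangle-b$. When this is positive, the corresponding vertex of $P_{k-1}(y)$ is scaled by $\alpha^{k-1}$. So $\phi\le\alpha^{k-1}m$ on $P_{k-1}(y)$. On the other hand,
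$$\phi(x_k(y))\ge m/2-b=m/4.\qquad\square$$

*Proof of Theorems 1(a) and 2(a):* Use the unary representation for Theorem 1 and the coded one for Theorem 2.

For a small constant $c>0$, let $\ell$ be the largest integer with $n\ell\ln\ell\le cX$, where $n=n(\ell)$ is the number of items per row. If no $\ell\ge32$ qualifies, then $X=O(1)$ and the theorems hold because $\beta\le1$. Otherwise
$$\ell=\Theta\big(\sqrt{X/\ln X}\big)\ \text{ (unary)},\qquad\ell=\Theta\big(X/\ln^2X\big)\ \text{ (coded)}.$$
It suffices to show that $\beta=O(1/\ell)$. Since $\ell\le d$, we may assume $\beta\ge1/d$.

Take $m=\lfloor d/n\rfloor\ge d/(2n)$. Then
$$b\ge\frac{4d}{n\ell}\ge\frac{4\ln\ell\,\ln q}{c\,\epsilon}\ge\frac1\epsilon ,$$
so Lemma 4 applies. It gives $k\le(2/\epsilon)\ln\ell$, and hence
$$\delta b=\frac b{2k}\ge\frac{\ln q}c.$$

Since $X\ge2$, we have $1/\epsilon\le d$. So $k$, $\ell$, $D=m$ and $1/\beta$ are all at most a fixed power of $d\le q$. The hypothesis of Proposition 1 therefore holds if $c$ is small enough, and
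$$\beta\le256(1+\gamma)^{k+1}/\ell .$$
Finally, $\gamma k\le2$, so $\beta=O(1/\ell)$.

If we assume only $\gamma\le\epsilon/4$, then $(1+\gamma)^k\le\sqrt\ell$, and the same inequality gives $\beta=O(1/\sqrt\ell)$. This proves the remark on tolerance in Section 1. $\square$

*Proof of Theorem 3:* Let $W=\sqrt{\epsilon d}$, and let $c'>0$ be a small constant. Choose $C$ large in terms of $c'$. Use Lemma 5 with
$$m=\lfloor(d-1)/32\rfloor\ge d/64,\qquad k=\lfloor c'\sqrt{d/\epsilon}\rfloor,$$
padding with zero coordinates. Then $1\le k\le d$ and $c'W-1\le\epsilon k\le c'W$.

Suppose that $q/\beta<e^{c'W/4}$. We have $D=\alpha^{-k}\le e^{2c'W}$ and $\ln(32d)\le c'W$. Hence
$$\ln(qk\ell D/\beta)\le4c'W,\qquad\text{while}\qquad\delta b=\frac m{8k}\ge\frac W{512c'} .$$
For small enough $c'$, Proposition 1 applies and gives
$$\beta\le8(1+\gamma)^{k+1}\alpha^{k-1}\le8e^{\epsilon(k+1)/2-\epsilon(k-1)}=O(e^{-c'W/2}).$$
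For large $C$, this contradicts $\beta>e^{-c'W/4}$. So the theorem holds with $c=c'/4$. $\square$

## C Omitted Proofs from Section 5

*Proof of Proposition 2:* A point $x\in K$ is a nonnegative combination of nonzero members of $\mathcal F$. Each such member has coordinate sum at least $1$. So the coefficients sum to at most $\sum_ix_i\le1$, and $x\in P$. The inclusion $P/d\subseteq K$ is immediate.

If $x\in K$, then $x/2\in\alpha P$, so WSO accepts it. Conversely, if WSO accepts $x/2$, then $x/2\in P$, so $x\in\mathrm{cone}(P)$. $\square$

*Proof of Lemma 6:* Maintain a point $y\in P$, initially $0$. In each round, put $w_i=1/(y_i+1/d)$ and $x=\mathcal A(w)$. If $w\cdot x\le2d$, stop. Otherwise replace $y$ by $y+\eta(x-y)$, where $\eta=1/(8d^2)$.

We have $w\cdot y\le d$ and $|w_i(x_i-y_i)|\le2d$. Also $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. So each round increases $\sum_i\ln(y_i+1/d)$ by at least
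$$\eta d-4\eta^2d^3=\frac1{16d}.$$
This sum stays between $-d\ln d$ and $d\ln3$, so there are $O(d^2\log d)$ rounds.

At termination, $h_P(w)\le4d$. The point $p=\frac12(y+\frac1d\mathbf 1)$ lies in $P$. For every $x\in P$ we have $\sum_ix_i/p_i=2\,w\cdot x\le8d$. $\square$

*Proof of Lemma 7:* For fixed $\xi$, the vector $u$ is affine in $x$. Since $g$ is convex, so is $F$.

Let $Y=(u-2f)_+$. Since $\xi_i\le2$, we have $Y\le2x$, which gives $F(x)\le2\|x\|$.

When $\xi_i\ne0$, we have $Y_i\ge(x_i-f_i)_+$. So $\mathbb EY\ge(x-f)_+/r$. By Jensen's inequality, monotonicity and $\|f\|\le r$,
$$F(x)\ge\frac{\|(x-f)_+\|}r\ge\frac{\|x\|}r-1.\qquad\square$$

*Proof of Lemma 8:* Let $e=\tilde g-g$. By (1), $|e|\le2\epsilon(g+1)$.

**Differentiating the density.** Condition on the set $S=\{i:\xi_i\ne0\}$. The coordinates of $u$ outside $S$ vanish. Those in $S$ have density
$$\prod_{i\in S}\frac{\varphi(u_i/a_i)}{a_i},\qquad a_i=x_i+f_i>0.$$
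Extended by zero, $\varphi$ is a compactly supported $C^3$ function. The function $e$ is measurable and locally bounded. So $\tilde F-F=\mathbb E\,e(u)$ is twice continuously differentiable, and we may differentiate under the integral.

Let $\psi(s,t)=\varphi(t/(1+s))/(1+s)$. For $i\in S$ define
$$\sigma_i=\frac{\partial_s\psi(0,\xi_i)}{\varphi(\xi_i)},\qquad\omega_i=\frac{\partial_s^2\psi(0,\xi_i)}{\varphi(\xi_i)},$$
and put $\sigma_i=\omega_i=0$ for $i\notin S$. With $\nu_i=v_i/a_i$, the product rule gives
$$v^\top\nabla^2(\tilde F-F)(x)\,v=\mathbb E[e(u)Z],\qquad Z=\Big(\sum_i\nu_i\sigma_i\Big)^2+\sum_i\nu_i^2(\omega_i-\sigma_i^2).$$

The pairs $(\sigma_i,\omega_i)$ are independent. Each $\sigma_i$ has mean zero, because $\psi(s,\cdot)$ integrates to $1$ for all $s$ near $0$.

Since $\varphi$ vanishes to fourth order at both endpoints, the functions $(\varphi')^4/\varphi^3$ and $(\varphi'')^2/\varphi$ are bounded on $(1,2)$. Hence $\mathbb E[\sigma_i^4\mid i\in S]$ and $\mathbb E[\omega_i^2\mid i\in S]$ are absolute constants. As $\Pr[i\in S]=1/r$,
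$$\mathbb E|Z|=O(\|\nu\|_2^2/r),\qquad(\mathbb EZ^2)^{1/2}=O(\|\nu\|_2^2). \tag{3}$$

**The tail of $g(u)$.** Let $x\in\Omega$. The vector $Y=(u-2f)_+$ has independent coordinates in $[0,4]$, and $\mathbb E\|Y\|\le8$. So $\Pr[\|Y\|>16]\le1/2$.

Scan the coordinates in order. Close a block as soon as the restriction of $Y$ to the current block has gauge above $16$, and then start a new block. A closed block has gauge at most $20$, and the final unclosed block has gauge at most $16$.

Given the blocks closed so far, another block closes with probability at most $1/2$, by independence and monotonicity of the gauge. Subadditivity now gives
$$\Pr[g(u)>20j]\le2^{-j}\qquad\text{for all integers }j\ge1.$$
So there is a threshold $B=O(\ln(2r))$ with
$$\mathbb E\big[(g(u)+1)^2\,\mathbf 1\{g(u)>B\}\big]\le1/r^2.$$

**Combining.** Split according to whether $g(u)\le B$, and apply Cauchy–Schwarz on the event $g(u)>B$. By (3),
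$$|\mathbb E[e(u)Z]|\le2\epsilon\Big((B+1)\,\mathbb E|Z|+\frac{(\mathbb EZ^2)^{1/2}}r\Big)=O\Big(\frac{\epsilon\ln(2r)}r\Big)\|\nu\|_2^2.\qquad\square$$

*Proof of Proposition 3:* Let $\Psi=\tilde F+R$. By (1),
$$F-\tfrac12\le\tilde F\le2F+\tfrac12.$$

**Inclusions.** On $P$ we have $F\le2$ and $R\le1$. So $\Psi\le6$ there, and $P\subseteq K_0$.

On $[0,2]^d\setminus\Omega$ we have $\Psi>7.5$, so $K_0\subseteq\Omega$. By Lemma 7, $\Omega\subseteq9rP$.

**Convexity.** The set $\Omega$ is convex because $F$ is. Write
$$\Psi=F+(\tilde F-F+R).$$
The first term is convex, and the second is convex on $\Omega$ by Lemma 8. Thus $K_0$ is a sublevel set of a convex function on $\Omega$, and is convex.

**Testing membership.** Reject $x$ if $x\notin[0,2]^d$. Otherwise $0\le\tilde g(u)\le8d+1$. So $O(d^2/\gamma^2)$ samples estimate $\Psi(x)$ to within $\gamma/4$ with probability at least $2/3$. Accept if the estimate is at most $6+\gamma/2$.

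Every point of $K_0$ is accepted when the estimate is accurate. Now let $x\in[0,2]^d$ lie outside $(1+\gamma)K_0$. We claim that $\Psi(x)>6+\gamma$, so that $x$ is rejected when the estimate is accurate.

The claim is clear if $x\notin\Omega$. If $x\in\Omega$, use $0\in\Omega$, $\Psi(0)\le1/2$ and convexity:
$$6<\Psi\Big(\frac x{1+\gamma}\Big)\le\frac{\Psi(x)+\gamma/2}{1+\gamma}.$$
This gives $\Psi(x)>6+\gamma$.

Finally, each evaluation of $\tilde g$ uses $O(d/\epsilon)=O(d^2)$ executions of WSO, on points of bit complexity $O(d\log d)$. Together with Lemma 6 and Theorem A, this gives the number of calls claimed in Theorem 1(b). $\square$
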